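# The worst-case cost of using $k$ prices in a two sided loss system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss model of Vaze and Nair, in which servers join a queue as a Poisson process and a posted price sets the arrival rate of customers, who do not wait. A policy is judged by its shortfall, the mean discount from the highest price plus a linear holding cost. The optimal policy may use infinitely many prices, and we ask how much is lost with only $k$. Over all continuous, strictly decreasing demand curves and all price ranges, loads and holding weights, the worst-case ratio of the two shortfalls is $1+(\gamma+o(1))/k^2$ as $k\to\infty$. The constant $\gamma$ is given by an extremal problem over log-concave densities, and $1/4<\gamma\le 13/48$. It is unchanged if demand is required to be concave. We also show that bang-bang policies, which are optimal for a relaxed objective under linear demand, have an unbounded ratio for the original objective.

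## I. Introduction

A matching platform can shorten the wait of its servers by lowering the price quoted to customers. Doing this optimally may require a different price for every queue length, whereas a short price list is easier to publish and operate. It is therefore useful to know what a short list costs.

Vaze and Nair [1] give two results in favour of short lists for a loss system with linear demand. A bang-bang policy, which has at most three prices, is optimal for a relaxed objective. Under a condition on the price range, a single price also keeps the reduction in payoff within a factor of two. We determine how close to one such a factor can be brought by adding prices, for the original objective and general demand.

**Prior Work:** The model is equivalent to service rate control in an M/M/1 queue, whose optimal policy is computed in [2]. For quadratic service cost, one speed is within a factor of two of optimal [3]. Instance-independent guarantees for one price are known for reusable resources [4] and for queues with priced arrivals [5]. Two-price policies have been analysed for a fixed demand curve in large-system or heavy-traffic regimes [6]–[9]. In a single server queue, they can lose an unbounded logarithmic factor against fully dynamic control [9].

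Finite menus have also been studied in static markets. With a fixed smooth distribution, $k$ priority classes lose $O(1/k^2)$ [10]. In a model with budgets, the worst-case ratio for $k$ prices is $1+\Theta(1/k)$ [11]. None of these works determines how the worst-case ratio for a queue depends on the number of prices.

**Our Contributions:**

*1) Lower bounds:* We construct concave demand curves, depending on $k$, on which every $k$-price policy has ratio at least $1+(\gamma-o(1))/k^2$. We also give linear demand curves on which every bang-bang policy has an arbitrarily large ratio.

*2) A matching upper bound:* For every continuous, strictly decreasing demand curve, some $k$-price policy has ratio at most $1+(\gamma+o(1))/k^2$. The $o(1)$ term depends only on $k$, so no scaling of the system is assumed.

We borrow the optimality recursion from [2], the cube-root allocation rule from quantization and polygonal approximation [12], [13], and the partition of a convex curve by length and angle from [14]. The main difficulty is to obtain the sharp constant uniformly over instances, including those whose queue length is comparable to $k$.

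## II. Loss model

### A. Model and Preliminaries

Servers arrive as a Poisson process of rate $\lambda$. When $n\ge1$ servers are waiting, the platform posts a price $p_n\in[p_{\min},p_{\max}]$, and matches occur at exponential rate $g(p_n)$.

**Assumption 1.** The function $g$ is continuous and strictly decreasing, with $g(p_{\max})>0$ and $g(p_{\min})>\lambda$.

A policy $(p_n)_{n\ge1}$ is *stable* if the number $N$ of waiting servers has a stationary distribution $\pi$ with finite mean. Write $q_n=\mathbb P(N\ge n)$. For a weight $w>0$, the unrelaxed payoff in [1] is
$$C=\sum_{n\ge1}\pi_{n-1}p_n-wE[N].$$
We minimize the *shortfall* $J=(p_{\max}-C)/w$, taken to be infinite for unstable policies. Let $J^*$ be its infimum, and let $J_k$ be its infimum over policies with at most $k$ distinct prices. Define
$$\kappa_k=\sup J_k/J^*,$$
where the supremum is over all $(g,p_{\min},p_{\max},\lambda,w)$ satisfying Assumption 1. Define $\kappa_k^{\rm c}$ in the same way with $g$ concave, as in [1].

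We work with the rates $s_n=g(p_n)/\lambda$ and the functions
$$c(s)=\frac{s\,(p_{\max}-g^{-1}(\lambda s))}{w},\qquad c^*(y)=\max_s\{sy-c(s)\}.$$
The function $c^*$ is convex and strictly increasing, with $c^*(0)=0$. The balance equations $\pi_ns_n=\pi_{n-1}$ give
$$J=\sum_{n\ge1}\pi_nc(s_n)+E[N],\qquad \sum_{n\ge1}\pi_ns_nV_n=E[V_{N+1}]\tag{1}$$
for any sequence $V_n=O(n)$. All lemmas are proved in the appendices.

**Lemma 1.** There is a $z>0$ such that the sequence $Y_0=0$, $Y_{n+1}=z-n+c^*(Y_n)$ has positive, non-increasing increments $\Delta_n=Y_{n+1}-Y_n$. Moreover, $J^*=z=\Delta_0$. The *regret* $d=J-z$ of a stable policy satisfies
$$d=\sum_{n\ge1}\pi_n\big[c(s_n)+c^*(Y_n)-s_nY_n\big],\tag{2}$$
and, for every $\tau:\mathbb Z_+\to\mathbb Z_+$ with $\tau(0)=0$ and $\tau(n)=O(n)$,
$$d\ge E\big[Y_{\tau(N+1)}-Y_{\tau(N)+1}+N-\tau(N)\big].\tag{3}$$

### B. Bang-bang policies

A bang-bang policy posts $p_{\max}$ below a threshold $\ell$, any price at $\ell$, and $p_{\min}$ above $\ell$.

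**Theorem 2.** For every $\bar\mu\ge2$, there is an instance with linear $g$ on which every bang-bang policy has $J/J^*\ge(\sqrt{\bar\mu}-1)/5$.

*Proof.* Take $\lambda=w=1$ and $g(p)=\bar\mu+1-p$ on $[1,\bar\mu+\frac12]$. The constant rate $2$ has $J=5/2$.

A stable bang-bang policy has a finite threshold $\ell\ge1$. If its rate there is $r$, then
$$J+\tfrac12\ge r\pi_{\ell-1}+\bar\mu q_\ell\ge\pi_{\ell-1}(r+\bar\mu/r).$$
If $q_\ell\ge1/2$, the middle expression is at least $\bar\mu/2$. Otherwise $\pi_{\ell-1}\ge1/4$, because $\pi_n=2\pi_{n-1}$ for $1\le n<\ell$. The last expression is then at least $\sqrt{\bar\mu}/2$. ∎

### C. Policies with $k$ prices

Let $f$ be a log-concave density on $[0,\infty)$ with $f(0):=f(0+)>0$. Write
$$F(x)=\int_x^\infty f,\qquad u=-(\log f)',\qquad M=F/f.$$
Then $u$ is non-decreasing, and $M'=uM-1\le0$. With $u'$ denoting the almost-everywhere derivative, set
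$$I(f)=f(0)\Big(\int_{\{f>0\}}(Fu')^{1/3}dx\Big)^3,\qquad K=\sup_f I(f).$$
Call $f$ *smooth* if, for some $X$, the function $u$ is $C^1$ with $u'>0$ on $[0,X]$ and equals $u(X)>0$ afterwards.

**Lemma 2.** $K$ is also the supremum over smooth densities, and $6<K\le13/2$.

**Theorem 3.** Under Assumption 1,
$$\lim_{k\to\infty}k^2(\kappa_k-1)=\lim_{k\to\infty}k^2(\kappa_k^{\rm c}-1)=\gamma:=\frac K{24}\in\Big(\frac14,\frac{13}{48}\Big].$$

Since $\kappa^{\rm c}_k\le\kappa_k$, it suffices to bound $\kappa_k^{\rm c}$ from below (Section III) and $\kappa_k$ from above (Section IV).

**Remark 4.** In [1], the reduction in payoff is measured from the price at which demand vanishes. Raising the reference price only lowers ratios, so the upper bound persists under that convention. So does the lower bound, since in our examples the change adds $O(1)$ to a shortfall of order $k^3$.

## III. Lower bound

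Fix a smooth density $f$ and put $y(x)=\int_0^xM$. The derivative $M'$ is bounded, since $M$ is constant beyond $X$. Define
$$\Gamma(v)=0\ \text{ for }v\le u(0),\qquad \Gamma(u(x))=\int_0^xyu'.$$
For $x\le X$ we have $\Gamma'(u(x))=y(x)$ and $\Gamma''(u(x))=M(x)/u'(x)$. Thus $\Gamma$ is convex, and strongly convex on $[u(0),u(X)]$. Differentiation gives
$$\Gamma(u(x))-u(x)y(x)+x+M(x)=M(0),\qquad x\ge0.\tag{4}$$

**The instance.** Let $k$ be large, $m=k^3$ and $\lambda=w=1$. The available rates are $s=1+v/m$ with $v\in[u(0),u(X)]$, and
$$g^{-1}(s)=\bar p-s-m\,\Gamma(m(s-1)),$$
where $\bar p$ is large enough to make prices positive. Then $g$ is concave and satisfies Assumption 1, and $c(s)=m\Gamma(v)+O(1)$.

**Step 1: the shortfall.** Apply (1) with $V_n=m^2y(n/m)$ and use (4). Uniformly over stable policies $s_n=1+v_n/m$,
$$\frac Jm=M(0)+\sum_{n\ge1}\pi_n\,\rho(v_n,n/m)+O(1/m),\tag{5}$$
where
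$$\rho(v,x)=\Gamma(v)-\Gamma(u(x))-y(x)(v-u(x)).$$
Strong convexity gives $\rho(v,x)\ge c_0(v-u(x))^2$ for some $c_0>0$. This includes $x>X$, where $v\le u(x)$ and $y(x)\ge\Gamma'(u(X))$. Choosing $v_n=u(n/m)$ shows that $J^*/m=M(0)+O(1/m)$.

**Step 2: the stationary distribution.** Consider $k$-price policies along a sequence $k\to\infty$. We may assume that the sum in (5) is $O(k^{-2})$. Then $E[N]=O(m)$, so the states $n\le Lm$ carry mass $1-O(1/L)$.

For fixed $L$, the ratios $\pi_n/\pi_0$ on these states are bounded above and away from zero, because $v_n$ is bounded. Hence $\pi_n=\Theta(1/m)$ there, and
$$\frac1m\sum_{1\le n\le Lm}(v_n-u(n/m))^2\to0.$$
Consequently $\pi_n/\pi_0=f(n/m)/f(0)+o(1)$, uniformly for $n\le Lm$. Letting $L\to\infty$ gives $m\pi_0\to f(0)$. Thus $m\pi_n=f(n/m)+o(1)$, uniformly for $n\le Xm$.

**Step 3: counting prices.** Write the values of $v_n$ as $u(\xi)$, with at most $k$ points $\xi\in[0,X]$. Then
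$$\rho(u(\xi),x)=\int_x^\xi(y(t)-y(x))u'(t)\,dt.$$
Divide $[0,X]$ into $L$ intervals of length $h$, with $k_i$ of the points in the $i$th. Let $a_i$ be the product of the minima of $f$, $M$ and $u'$ on that interval.

On this interval, $f(x)\rho(u(\xi),x)\ge\frac12a_iD(x)^2$, where $D(x)$ is the distance to the nearest of its $k_i$ points and two endpoints. The integral of $D^2$ is at least $h^3/(12(k_i+1)^2)$. Passing from sums to integrals costs $O(1/m)=o(k^{-2})$. By Hölder's inequality, the sum in (5) is therefore at least
$$(1-o(1))\sum_i\frac{a_ih^3}{24(k_i+1)^2}-o(k^{-2})\ \ge\ \frac{\big(\sum_iha_i^{1/3}\big)^3-o(1)}{24(k+L)^2}.$$
Divide by $M(0)=1/f(0)$, and let $k\to\infty$ and then $L\to\infty$. Since $fM=F$, we get $\liminf k^2(\kappa_k^{\rm c}-1)\ge I(f)/24$. Lemma 2 now gives the lower bound in Theorem 3. ∎

## IV. Upper bound

### A. Three approximation lemmas

Let $s_n^*$ attain $c^*(Y_n)$, and put
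$$u_n=s_n^*-1,\qquad G_n=c^*(Y_n)-Y_n=n-z+\Delta_n.$$
The points $(Y_n,G_n)$ lie on a convex curve with supporting slopes $u_n$. Hence
$$u_n\Delta_n\le1+\Delta_{n+1}-\Delta_n\le u_{n+1}\Delta_n.\tag{6}$$
An *assignment* on a set of states is a map $j$ from that set to itself. A policy *follows* it if $s_n=s^*_{j(n)}$ on the set. By (2), state $n$ then contributes $\pi_ne(n,j(n))$ to the regret, where
$$e(n,j)=G_n-G_j-u_j(Y_n-Y_j)\ge0.$$
Note that
$$e(n,j)+e(j,n)=(u_n-u_j)(Y_n-Y_j).\tag{7}$$

The first lemma gives the right order in $k$. Its implied constants are absolute.

**Lemma 3.** Let $1\le a\le b$ and $t\ge1$ be integers.

(a) There is an assignment on $[a,b]$ with at most $8t$ values such that, under any stable policy following it, these states contribute at most
$$3\max(b-a,\Delta_a)\,\mathbb P(a\le N\le b)/t^2.$$

(b) There is an assignment on $[a,\infty)$ with $O(t)$ values such that any policy following it is stable, and these states contribute $O((1+\Delta_a)q_a/t^2)$.

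For the sharp constant, let $\phi$ be the piecewise linear function with $\phi(\ell^2-1)=1/\ell$ for $\ell=1,3,5,\dots$

**Lemma 4.** (a) For $1\le a\le b$ and $\omega\ge0$, there is an assignment on $[a,b]$ with at most $(b-a+1)\phi(\omega)+5$ values such that $|n-j(n)|\le\sqrt\omega+1$ and
$$\sum_{n=a}^be(n,j(n))\le\frac{\omega}{24}\Delta_a(u_b-u_a).$$

(b) If $W$ is continuous, convex and strictly increasing on $[0,x]$, with $W(0)=0$, then $\int_0^x\phi(W)\le\int_0^xW^{-1/2}$.

With a continuous state, $\omega^{-1/2}$ prices per unit length would give the bound in (a). On the integers the count can be larger: $\phi(4)=2/3>4^{-1/2}$. Part (b) shows that the excess disappears in total if $\omega$ grows convexly with the state. The next lemma shows that this convexity costs nothing in the worst case.

**Lemma 5.** Let $f$ be a log-concave density with $f(0)>0$, and let $x_1<x_2$ be interior points of its support. There is a continuous, convex, strictly increasing $W$ on $[0,x_2]$, with $W(0)=0$, such that
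$$f(0)\Big(\int_{(x_1,x_2)}WF\,du\Big)\Big(\int_0^{x_2}W^{-1/2}dx\Big)^2\le K.$$

### B. Proof of the upper bound in Theorem 3

Suppose that the bound fails. Then, for some $\epsilon>0$, there are instances along a sequence $k\to\infty$ with $k^2(J_k-z)/z\ge K/24+\epsilon$. After passing to a subsequence, one of three cases holds. We obtain a contradiction in each.

**Case 1: $z$ is bounded.** Use optimal rates below $a=\lfloor k/2\rfloor$, and Lemma 3(b) from $a$ onwards. Markov's inequality gives $q_a\le(z+d)/a$. Hence $d=O((z+d)/k^3)$, and $k^2d/z\to0$.

**Case 2: $z\to\infty$ and $\Delta_{\lfloor xz\rfloor}/z\to0$ for every $x>0$.** Fix $\delta\in(0,1)$, and let $a=o(z)$ be the last index with $\Delta_a\ge\delta z$. Use Lemma 3(a) below $a$, the optimal rate at $a$, and Lemma 3(b) above $a$. With $k$ prices in total,
$$d=O\big(k^{-2}[z\,\mathbb P(N<a)+1+\delta z]\big).\tag{8}$$
By (6), the ratio $(1+\Delta_{n+1})/\Delta_n$ is non-decreasing. Thus
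$$\Delta_{a+i}\ge(\Delta_i/\Delta_{i-1})\Delta_{a+i-1}-1.$$
Iterating gives $\Delta_{2a}\ge\Delta_a^2/z-a\ge\delta^2z-a$.

Taking $\tau(n)=n+\min(n,a)$ in (3) gives $\Delta_{2a}\mathbb P(N<a)\le d+a=o(z)$. Hence $\mathbb P(N<a)\to0$. By (8), $\limsup k^2d/z=O(\delta)$, and $\delta$ is arbitrary.

**Case 3: $z\to\infty$ and $\Delta_{\lfloor x_0z\rfloor}\ge\delta z$ for some fixed $x_0,\delta>0$.**

*Step 1: a limiting density.* Convexity and (6) give
$$-z/Y_n\le G_n/Y_n\le u_n\le1/\Delta_n.$$
Also $Y_n\ge\delta z\min(n,\lfloor x_0z\rfloor)$. When $n/z$ is bounded away from zero, $zu_n$ is therefore bounded below, and $\Delta_{n+1}-\Delta_n$ is bounded by (6).

Along a subsequence, $\Delta_{\lfloor xz\rfloor}/z$ thus converges locally uniformly on $(0,\infty)$ to a non-increasing, locally Lipschitz function $M\le1$. Let $(0,\bar x)$ be the interval on which $M>0$. By Helly's theorem, we may also assume that $zu_{\lfloor xz\rfloor}$ converges there to a finite non-decreasing $u$, at all continuity points of $u$. Equation (6) yields $M'=uM-1$ almost everywhere.

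Set $F(x)=\exp(-\int_0^x1/M)$ and $f=F/M$ on $(0,\bar x)$. Then $F(\bar x-)=0$: use $M\le1$ if $\bar x=\infty$, and the Lipschitz property otherwise. Also $(\log f)'=-u$. So $f$ is a log-concave density with $f(0)\ge1$.

*Step 2: the policy.* Fix a small $\eta>0$. Choose continuity points $x_1<x_2$ of $u$ in $(0,\bar x)$ with
$$x_1\le1,\qquad 1-F(x_1)\le\eta^3,\qquad F(x_2)\le\eta^3.$$
Use Lemma 3(a) below $x_1z$ and Lemma 3(b) from $x_2z$ onwards, with at most $\eta k$ prices each. Take $W$ from Lemma 5, and define $\sigma$ by
$$z\int_0^{x_2}(\sigma W)^{-1/2}=(1-3\eta)k.\tag{9}$$
Fix continuity points $x_1=\xi_0<\dots<\xi_L=x_2$. On the states in $[\xi_{i-1}z,\xi_iz)$, use Lemma 4(a) with $\omega=\sigma W(\xi_i)$. Since $\phi$ is decreasing, Lemma 4(b) bounds the number of prices on these middle states by
$$z\int_0^{x_2}\phi(\sigma W)+6L\le(1-3\eta)k+6L.$$
For large $k$, the policy therefore uses at most $k$ prices.

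*Step 3: its stationary distribution.* On the middle states, (7) gives $e(n,j(n))=O(\sqrt\sigma+1)=o(z)$. With Lemma 3, this shows $d=o(z)$.

Put $r=\lceil\sqrt{dz}\rceil+1=o(z)$, and apply (3) with $\tau(n)=n\pm r\mathbf 1\{n>i\}$. We obtain
$$\pi_i\Delta_{i+r}\le q_{i+1}+o(1),\qquad \pi_i\Delta_{i+1-r}\ge q_{i+1}-o(1),$$
the second for $i\ge r$. The first inequality bounds $z\pi_i$ for $i\le xz$, whenever $x<\bar x$. Together they give $z\pi_iM(i/z)=q_{i+1}+o(1)$, locally uniformly on $(0,\bar x)$.

Every limit $Q$ of $x\mapsto q_{\lfloor xz\rfloor}$ is therefore locally Lipschitz on $[0,\bar x)$, with $Q(0)=1$ and $Q'=-Q/M$. Hence $Q=F$, and $z\pi_{\lfloor xz\rfloor}\to f(x)$ uniformly on $[x_1,x_2]$.

*Step 4: its regret.* By Lemma 3 and Step 3, the two outer ranges contribute $O(\eta z/k^2)$. The middle states contribute at most
$$\frac{\sigma}{24z}\Big[\sum_i\Big(\max_{[\xi_{i-1},\xi_i]}f\Big)M(\xi_{i-1})W(\xi_i)\big(u(\xi_i)-u(\xi_{i-1})\big)+o(1)\Big].$$
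As the partition is refined, the sum tends to $\int_{(x_1,x_2)}WF\,du$. For a fine enough partition, (9), Lemma 5 and $f(0)\ge1$ give
$$\limsup\frac{k^2d}{z}\le\frac{K}{24(1-3\eta)^2}+O(\eta).$$
This is a contradiction for small $\eta$. ∎

## V. Conclusions

In the loss model, restricting a platform to $k$ prices increases its shortfall by a worst-case fraction $(\gamma+o(1))/k^2$, with $1/4<\gamma\le13/48$. No fixed number of prices is exactly optimal for all concave demand curves, and dropping concavity does not change the leading term. The result is uniform over instances but asymptotic in $k$, so it does not give the value of $\kappa_k$ for small $k$.

## VI. Appendices

### A. Proof of Lemma 1

Run the recursion for each $z\ge0$. Its increments satisfy $\Delta_0=z$ and
$$\Delta_{n+1}=c^*(Y_{n+1})-c^*(Y_n)-1.$$
Let $Z^-$ be the set of $z$ for which some increment is negative. Let $Z^+$ be the set for which, for some $n\ge1$, we have $\Delta_0,\dots,\Delta_{n-1}>0$ and $\Delta_n>\Delta_{n-1}$.

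Both sets are open in $[0,\infty)$. They are disjoint, because for $z\in Z^+$ the convexity and monotonicity of $c^*$ force all later increments to increase. We have $0\in Z^-$, and large $z$ lie in $Z^+$ because a rate above $1$ is available.

By connectedness, some $z$ lies in neither set. Its increments are positive, since $\Delta_n=0$ would give $\Delta_{n+1}=-1$. They are therefore non-increasing, and $Y_n\le nz$.

Equation (2) follows from (1) with $V=Y$ and the identity $c^*(Y_n)=Y_{n+1}-z+n$. For (3), take $V_n=Y_{\tau(n)}$ and use $c(s)\ge sV_n-c^*(V_n)$.

By (2), $J\ge z$ for every policy. For $n>z$, convexity of $c^*$ shows that a maximizing rate satisfies $s_n^*\ge c^*(Y_n)/Y_n\ge1+(n-z)/(nz)$. The policy $(s_n^*)$ is thus stable, and it has $J=z$. ∎

### B. Proof of Lemma 2

*Smoothing.* Given $f$, take interior points $x_1<x_2$ of its support. Replace $u$ by $u(x_1+)$ to the left of $x_1$, and by $1/M(x_2)\ge u(x_2-)$ to the right of $x_2$. Convolve with a smooth kernel of width $\epsilon$, and add $\epsilon\min(x,x_2+1)$. The corresponding normalized density is smooth.

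Let $\epsilon\to0$, and then let $(x_1,x_2)$ exhaust the support. The values of $f(0)$ and $F$ converge to the original ones, and $u'$ converges almost everywhere. By Fatou's lemma, $I(f)$ is at most the supremum over smooth densities.

*Change of variables.* For smooth $f$, put
$$t=\log\frac{M(0)}{FM},\qquad \zeta=\frac{1+M'}{1-M'}\in(-1,1],\qquad h(\zeta)=\frac{\zeta(1-\zeta^2)}2.$$
From $M'=uM-1$ we obtain $dt=(1-M')\,dx/M$ and
$$v:=\frac{d\zeta}{dt}+h(\zeta)=\frac{2u'M^2}{(1-M')^3},\qquad I(f)=\frac12\Big(\int_0^\infty e^{-t/3}v^{1/3}dt\Big)^3.\tag{10}$$

*Upper bound.* On $[-1,1]$, let $S=2+\max(\zeta,0)$. Define $V>0$ by $V^3=9-4\zeta$ for $\zeta\le0$ and $V^3=(35-S^3)/3$ for $\zeta\ge0$. Then $Q:=-3V'=S^2/V^2$.

We claim that $V\ge2Q^{-1/2}+Qh$, or equivalently $V^3(S-2)\ge S^3h$. This is immediate for $\zeta\le0$. For $\zeta>0$ it reads $(2+\zeta)^3(5-3\zeta^2)\le70$. The left side is largest at $\zeta=(\sqrt{29}-2)/5$, where it is below $69.6$.

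By the AM–GM inequality, $3v^{1/3}\le2Q^{-1/2}+Qv$. Hence
$$e^{-t/3}v^{1/3}\le-\frac d{dt}\big(e^{-t/3}V(\zeta)\big),$$
and $I(f)\le V(-1)^3/2=13/2$.

*Lower bound.* Start at $\zeta=-1$. Take $v^{1/3}=1.15$, $0.95$ and $0.75$ while $\zeta$ crosses $[-1,0]$, $[0,\frac13]$ and $[\frac13,\frac23]$, respectively. Then hold $\zeta=\frac23$ with $v=5/27$. Starting from $x=0$ and $F=M=1$, set
$$d\log F=-\tfrac{1+\zeta}2\,dt,\qquad d\log M=-\tfrac{1-\zeta}2\,dt,\qquad dx=\tfrac{1+\zeta}2M\,dt.$$
This defines a density $f=F/M$ satisfying (10). It is log-concave because $v\ge0$.

The averages of $h$ on the three intervals are $-1/8$, $17/216$ and $13/72$. Applying Jensen's inequality to $\int d\zeta/(v-h)$ shows that the switches occur after times $0.6$, $1.03$ and $2.4$. The integral in (10) is therefore at least
$$3.45-0.6e^{-0.2}-0.6e^{-1.03/3}-(2.25-5^{1/3})e^{-0.8}>2.29.$$
Since $2.29^3>12$, we have $K>6$. ∎

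### C. Proof of Lemma 3

(a) Let $H=\max(b-a,\Delta_a)$. The values $G_n$ on $[a,b]$ differ by at most $H$. Split the interval according to the sign of $u_n$. It suffices to treat each part with $4t$ values, and a single state is trivial.

Suppose then that $a<b$ and $u_n\ge0$ throughout. Rescale by setting
$$y_n=\frac{Y_n-Y_a}{Y_b-Y_a},\qquad \hat G_n=\frac{G_n-G_a}H,\qquad v_n=\frac{u_n(Y_b-Y_a)}H.$$
Each of $y_n$, $\hat G_n$ and $\arctan v_n$ is non-decreasing, and their sum lies in $[0,4)$. Divide this range into $4t$ equal parts, group the states accordingly, and assign each state $n$ the first state $j$ of its group.

The rescaled chord from $j$ to $n$ has length at most $1/t$, and makes an angle at most $1/t$ with the supporting line at $j$. Hence $e(n,j)\le H(1+v_j)/t^2$. Convexity gives $v_j(1-y_j)\le1$, so $v_j\le1+v_jy_n$ and
$$e(n,j)\le t^{-2}\big[2H+u_j(Y_n-Y_a)\big].$$
A policy following the assignment has $\pi_nu_{j(n)}=\pi_{n-1}-\pi_n$. Summation by parts gives
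$$\sum_{n=a}^b\pi_nu_{j(n)}(Y_n-Y_a)=\sum_{n=a}^{b-1}\pi_n\Delta_n-\pi_b(Y_b-Y_a)\le H\,\mathbb P(a\le N\le b),$$
which proves the bound.

If $u_n<0$ throughout, reflect the curve, assign the last state of each group, and replace $Y_n-Y_a$ by $Y_n-Y_b$. The boundary term becomes $-\pi_{a-1}(Y_b-Y_a)$, so the same bound holds.

(b) Let $m=\lceil\Delta_a\rceil$, and divide $[a,\infty)$ into consecutive blocks $B_0,B_1,\dots$ of $m$ states. For $i\le t+1$, apply (a) to $B_i$ with parameter $\lceil0.9^it\rceil$. Assign $j=a+(t+2)m$ to all later states. This uses $O(t)$ values.

For $n\ge a+2m$,
$$u_n\ge\frac{G_n-G_a}{Y_n-Y_a}\ge\frac{n-a-m}{(n-a)m}\ge\frac1{2m}.$$
The rates assigned to these states are thus at least $1+1/(2m)$, which gives $\pi_{n+m}\le\frac23\pi_n$. The policy is therefore stable, and $\mathbb P(N\in B_i)\le(2/3)^{i-2}q_a$. For $n\ge j$ we have $e(n,j)\le G_n-G_j\le n-j$. The total contribution is at most
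$$mq_a\Big[\frac3{t^2}\sum_{i\ge0}\frac{(2/3)^{i-2}}{0.81^i}+\sum_{i\ge0}(i+1)(2/3)^{t+i}\Big]=O(mq_a/t^2).\qquad∎$$

### D. Proof of Lemma 4

(a) Put $\nu=b-a+1$, and write
$$\omega=(1-\theta)(\ell^2-1)+\theta((\ell+2)^2-1),$$
with $\ell$ odd and $0\le\theta<1$. Take $\lfloor\theta\nu/(\ell+2)\rfloor$ cells of length $\ell+2$, followed by the fewest cells of length $\ell$ that bring the total length to at least $\nu$. There are at most $\nu\phi(\omega)+4$ cells.

Repeat this pattern periodically on $\mathbb Z$ and shift it uniformly at random. At most $\nu\phi(\omega)+5$ cells meet $[a,b]$. Let $[n]$ denote the point of $[a,b]$ nearest to $n$. If the cell of $n$ has centre $n-D$, set $j(n)=[n-D]$.

The law of $D$ is symmetric and does not depend on $n$. It satisfies $|D|\le\sqrt\omega+1$. It also satisfies $E[D^2]\le\omega/12$, because long cells occupy at most a fraction $\theta$ of the period. For each $r\ge1$, (7) gives
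$$\sum_{n=a}^b\big(e(n,[n-r])+e(n,[n+r])\big)\le r\Delta_a\sum_{n\in\mathbb Z}(u_{[n]}-u_{[n-r]})=r^2\Delta_a(u_b-u_a).$$
The expected total error is thus at most $\frac12E[D^2]\Delta_a(u_b-u_a)$, and some shift meets the bound.

(b) The inverse of $W$ is concave. Changing variables to $\omega=W$ therefore integrates both sides against the same non-increasing weight. It suffices to prove $\int_0^\omega\phi\le2\sqrt\omega$ for every $\omega$.

Summing trapezoids gives $\int_0^{\ell^2-1}\phi=2(\ell^2-1)/\ell$ for odd $\ell$. Write $\omega=\ell^2-1+t$ with $0\le t\le4(\ell+1)$, and put $y=\sqrt\omega-\ell\in[-1,2]$. Then
$$\ell\Big(\int_0^\omega\phi-2\sqrt\omega\Big)=y^2-1-\frac{t^2}{4(\ell+1)(\ell+2)}.$$
This is non-positive if $y\le1$. Otherwise put $v=\sqrt{y^2-1}$, so that $y-v\ge1/4$. Then
$$t-(2\ell+3)v=2\ell(y-v)+(v-1)(v-2)\ge\tfrac12-\tfrac14>0.$$
Since $(2\ell+3)^2>4(\ell+1)(\ell+2)$, the claim follows. ∎

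### E. Proof of Lemma 5

Fix an interior point $X>x_2$ of the support. For a non-negative, non-increasing function $B$ on $[0,X]$, consider
$$r'=rR,\qquad R'=BrR\tag{11}$$
with positive initial values. Along any solution $R-Br$ is non-decreasing, since its differential is $-r\,dB$.

The pair $(1/F,f/F)$ solves (11) with $B=f-Fu\ge0$, and $d(f-Fu)=-F\,du$. By comparison, the solution from $(1,f(0))$ stays finite on $[0,X]$ for every smaller coefficient. By continuous dependence, it stays finite for
$$B^0(x)=\epsilon+\int_{(x_1,x_2)}\mathbf 1\{y>x\}F(y)\,du(y)$$
when $\epsilon>0$ is small. Put $T^0(x)=\int_x^XB^0$. For a continuous $A\ge0$ on $[0,x_2]$, extended by zero, put $B^1(x)=\int_x^XA$ and $T_A(x)=\int_x^XB^1$.

**Claim:** If $T_A\le T^0$ on $[0,x_2]$, then $f(0)\big(\int A^{1/3}\big)^3\le K$.

**Proof of Claim:** Assume $A\not\equiv0$. We first show that (11), with coefficient $B^1$, has a solution that is finite on $[0,X]$ and has $r(0)R(0)=f(0)$.

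For $\theta\in[0,1]$, let $B^\theta=(1-\theta)B^0+\theta B^1$. Start (11) from $(e^a,f(0)e^{-a})$, and set $\Lambda(a,\theta)=\log(r(X)R(X))$, with value $\infty$ in case of blow-up. This function is lower semicontinuous, and smooth where finite. Also
$$\Lambda(a,\theta)\ge\log f(0)+Xf(0)e^{-a}+e^a\int_0^XB^\theta,$$
which tends to infinity with $|a|$, uniformly in $\theta$. Thus $\Lambda^*(\theta)=\min_a\Lambda(a,\theta)$ is attained and lower semicontinuous, and $\Lambda^*(0)<\infty$.

Suppose $\Lambda^*(\theta)<\infty$, and take a minimizing $a$. The sensitivities $(\psi_1,\psi_2)$ of $\Lambda$ to $(\log r(x),\log R(x))$ solve
$$\psi_1'=-\psi_2B^\theta r,\qquad\psi_2'=-\psi_1R,\qquad\psi_1(X)=\psi_2(X)=1.$$
They are positive, and optimality of $a$ gives $\psi_1(0)=\psi_2(0)$. Moreover,
$$\Big(\frac{\psi_2-\psi_1}r\Big)'=-\frac{\psi_2}r\,(R-B^\theta r).$$
The function $(\psi_2-\psi_1)/r$ vanishes at both ends, and its derivative can change sign only from positive to negative. Hence $\psi_2\ge\psi_1$, and $\chi=\psi_2r$ satisfies $\chi'=rR(\psi_2-\psi_1)\ge0$. Since $T_A\le T^0$ on all of $[0,X]$, integration by parts gives
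$$\partial_\theta\Lambda=\int_0^X\chi\,(B^1-B^0)=\chi(0)(T_A-T^0)(0)+\int_0^X\chi'\,(T_A-T^0)\le0.$$
The closed set $\{\theta:\Lambda^*(\theta)\le\Lambda^*(0)+\theta\}$ therefore cannot have its largest element below $1$. Thus $\Lambda^*(1)<\infty$, as required.

Extend this solution beyond $X$ with $B^1=0$. Set $\tilde F=r(0)/r$ and $\tilde f=R\tilde F$. Then $\tilde f$ is a density with tail $\tilde F$, and $\tilde u=R-B^1r$ is non-decreasing. Since $\tilde F\tilde u'=r(0)A$,
$$K\ge I(\tilde f)=R(0)r(0)\Big(\int A^{1/3}\Big)^3.$$
This proves the claim.

We now use the following multiplier theorem [15, §8.3]. Suppose that a concave functional has finite supremum over a convex set, subject to an affine inequality in $C[0,x_2]$ that some point satisfies strictly. Then there is a finite non-negative measure for which the Lagrangian has the same supremum without the constraint.

Here $A=0$ satisfies $T_A<T^0$ on $[0,x_2]$, and $K<\infty$ by Lemma 2. So there is a measure $\nu\ge0$ such that, for every continuous $A\ge0$,
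$$3\int A^{1/3}+\int(T^0-T_A)\,d\nu\le3\,(K/f(0))^{1/3}.$$
Let $W(x)=\int(x-y)^+\,d\nu(y)$. It is continuous, convex and non-decreasing, with $W(0)=0$. By Fubini's theorem,
$$\int T_A\,d\nu=\int WA,\qquad \int T^0\,d\nu\ge\int_{(x_1,x_2)}WF\,du.$$
Taking $A=(W+\delta)^{-3/2}$ and letting $\delta\downarrow0$ gives
$$2\int_0^{x_2}W^{-1/2}+\int_{(x_1,x_2)}WF\,du\le3\,(K/f(0))^{1/3}.$$
In particular $W>0$ on $(0,x_2]$, so $W$ is strictly increasing. The AM–GM inequality now gives the lemma. ∎
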